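# DETERMINISTIC MATRIX COMPLETION BY RANK-ONE MATRICES BELOW THE EXPONENT 5/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soma [SIAM Journal on Discrete Mathematics, 28 (2014), pp. 490–502] showed how to maximize the rank of $B_0+x_1B_1+\cdots+x_nB_n$ deterministically in $O((m+n)^{2.77})$ time, where the matrices have at most $m$ rows and columns and $B_1,\ldots,B_n$ are rank-one matrices given in factored form. The best deterministic exponent known today is $5/2+\varepsilon$. It rests on the recently announced bound that an $N\times\sqrt N$ matrix and a $\sqrt N\times N$ matrix can be multiplied in $O(N^{2+\varepsilon})$ operations.

Assuming the same multiplication bound over the underlying field, we give a deterministic algorithm that runs in $O((m+n)^{5/2-\delta})$ time, where $\delta=10^{-6}$. Under this assumption we also solve the intersection problem for two $n$-element matroids represented over that field in deterministic $O(n^{5/2-\delta})$ time.

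**Key words.** matrix completion, linear matroid intersection, deterministic algorithm, augmenting path, fast matrix multiplication

**AMS subject classifications.** 15A83, 68W05, 90C27

## 1. Introduction.

Let $\mathbf F$ be a finite or infinite field. We study the following problem.

**Matrix completion by rank-one matrices:** Given a matrix $B_0$ over $\mathbf F$ with at most $m$ rows and columns, and vectors $u_i,v_i$ defining $B_i=u_iv_i^\top$, find $x_1,\ldots,x_n\in\mathbf F$ that maximize the rank of $B_0+x_1B_1+\cdots+x_nB_n$.

For $B_0=0$ this is linear matroid intersection, as Lovász [19] observed. Ivanyos, Karpinski and Saxena [17] solved the general case in deterministic polynomial time. Soma [23] obtained the bound $O((m+n)^{2.77})$ through mixed matrices and the algorithm of Gabow and Xu [10].

Hamada [13] recently refined the Gabow–Xu algorithm. His result yields the exponent $5/2+\varepsilon$ whenever the following holds.

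**(M)** For every $\varepsilon>0$, an $N\times\sqrt N$ matrix and a $\sqrt N\times N$ matrix over $\mathbf F$ can be multiplied by a bilinear algorithm with $O(N^{2+\varepsilon})$ operations.

Preprints following [21] establish (M) over arbitrary fields; see the account in [13, Section 1.2].

Faster multiplication cannot improve these algorithms further. Suppose that the current solution of an instance of size $N$ is about $\sqrt N$ short of the optimum. Then about $\sqrt N$ graph searches may remain, and each reads a dense $N\times N$ matrix.

### 1.1. Our Contribution.

Assuming (M), we solve the completion problem deterministically in $O((m+n)^{5/2-10^{-6}})$ time (Theorem 3.5). The same exponent holds for the intersection of two linear matroids over $\mathbf F$, in terms of the number of elements (Corollary 3.6).

The saving is very small and purely asymptotic, and we have not optimized it. Its point is that the exponent $5/2$ can be passed without randomness. Like Soma's bound, ours depends on $m+n$. For matroids of rank $r$ much smaller than $n$, Hamada's $O(nr^{3/2+\varepsilon})$ remains better.

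In the critical range, we find each augmenting path after reading a polynomially small fraction of the matrix, on average. We divide the exchange graph into ordered blocks. Arcs between blocks are made long, so that they are seldom examined. Small blocks are read directly. In a large block we treat almost all vertices as adjacent to each other, and a data structure called a *hub* either justifies this afterwards or splits the block.

The main difficulty is that one pivot can destroy all arcs across a dense cut, so counting arcs does not certify connectivity. A hub relies instead on a small set of roots that cannot be enclosed in any small set. Section 4 constructs such roots deterministically.

### 1.2. Related Works.

Deterministic completion of mixed matrices is due to Geelen [12] and Harvey, Karger and Murota [15]. With randomness, Harvey [14] solves linear matroid intersection in $O(nr^{\omega-1})$ time, where $\omega$ is the matrix multiplication exponent. We do not match that bound. Terao [24] gives a fast approximation algorithm, and Chatterjee et al. [4] place the problem in NC.

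We use the phases of Cunningham [8] and the deferred matrix updates of [10, 13]. Our networks are linking systems in the sense of Schrijver [22], and Lemma 4.2 is an instance of the exchange property of M-convex functions [20].

Several ideas come from graph algorithms. Chuzhoy and Khanna [6] passed the exponent $5/2$ for bipartite matching combinatorially by ordering well-connected pieces of a digraph. Long arcs that are seldom scanned, and shortcuts inside such pieces, appear in Bernstein et al. [1, 2]. Chechik et al. [5] combine shortest-path trees [9] to and from a random root with separators. We also use ball growing [18] and lengths that grow geometrically with congestion [11].

## 2. Preliminaries.

Time counts field operations and operations on $O(\log N)$-bit words. The notation $O^*$ hides a factor $N^\varepsilon$ for an arbitrarily small fixed $\varepsilon>0$. We assume (M) throughout. We write $\chi_v$ and $\chi_U$ for characteristic vectors, and $b(U)=\sum_{v\in U}b(v)$.

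### 2.1. Matrix Multiplication and Matroid Intersection.

We have $\omega\le 12/5$ [7]. Hence Gaussian elimination on an $a\times c$ matrix with $a\le c$, including finding its first column basis, takes $O^*(ca^{7/5})$ time [16]. Tensoring a square algorithm with (M) shows that the product of an $a\times c$ matrix and a $c\times a$ matrix, for $c\le a$, costs

$$O^*\big(a^2+a^2(c/\sqrt a)^{4/5}\big).\tag{2.1}$$

**Theorem 2.1** (Hamada [13]). *Under (M), a maximum common independent set of the column matroids of two $r\times n$ matrices, $r\le n$, can be found deterministically in $O(nr^{3/2+\varepsilon})$ time.*

**Theorem 2.2** (Blikstad and Tu [3]). *For two matroids on $n$ elements, a common independent set of size within $\eta n$ of the maximum can be found deterministically in $O(\eta^{-2})$ rounds, each dominated by computing a maximum-weight base of each matroid.*

### 2.2. Networks and Links.

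A *network* is a matrix $M$ whose rows and columns, called *ports*, are each attached to a vertex. A nonzero entry is an *arc* from the vertex of its row to the vertex of its column.

A *link* is the set $\Lambda$ of rows and columns of a nonsingular square submatrix, possibly empty. Its *boundary* $\partial\Lambda(v)$ is the number of its rows at $v$ minus the number of its columns at $v$. Transposing $M$ reverses arcs and negates boundaries.

If $\Lambda$ is given by the submatrix $A$ of $M=\left[\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right]$, then *pivoting* on $\Lambda$ gives the network

$$M*\Lambda=\begin{bmatrix}0&0\\0&D\end{bmatrix}+\begin{bmatrix}I\\-C\end{bmatrix}A^{-1}\begin{bmatrix}I&B\end{bmatrix},\tag{2.2}$$

in which the rows of $\Lambda$ have become columns and vice versa. Links correspond to the bases of $[I\ M]$ by symmetric difference with the row set, and $M*\Lambda$ is the tableau of that base. Thus $\Gamma$ is a link of $M$ if and only if $\Gamma\triangle\Lambda$ is a link of $M*\Lambda$, where its boundary is $\partial\Gamma-\partial\Lambda$.

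The ports of a link have a perfect matching by arcs. So if $\pi(u)-\pi(v)\le a$ for every arc $(u,v)$, then

$$\pi\cdot\partial\Lambda\le a|\Lambda|/2.\tag{2.3}$$

A *demand* is an integer vector $b$ on the vertices with sum zero. Its *defect* is $\operatorname{def}(b)=\|b\|_1/2=\max_Ub(U)$. Vertices of positive demand are *sources*, and those of negative demand are *sinks*.

We seek a link minimizing $\operatorname{def}(b-\partial\Lambda)$. The *gap* is $\operatorname{def}(b)$ minus this minimum. To *apply* $\Lambda$ is to replace $(M,b)$ by $(M*\Lambda,b-\partial\Lambda)$. Put $c(U)=\max_\Lambda\partial\Lambda(U)$.

**Lemma 2.3.** *Let $M$ have $N$ ports.*

(a) *If the gap is positive, then a shortest source–sink path exists, and its ports form a link that lowers the defect by one.*

(b) $\min_\Lambda\operatorname{def}(b-\partial\Lambda)=\max_U\,(b(U)-c(U))$.

(c) *If every source–sink path has at least $\ell$ arcs, then the gap is at most $N/\ell$.*

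*Proof.* A shortest path gives a triangular submatrix with nonzero diagonal. If there is no path, the set $U$ reachable from the sources has $c(U)=0$ and $b(U)=\operatorname{def}(b)$, so the gap is zero. This proves (a). The same argument after applying an optimal link proves (b).

For (c), let $\pi$ be the distance to the sinks, capped at $\ell$. Then $\pi\cdot b=\ell\operatorname{def}(b)$ and $\pi\cdot(b-\partial\Lambda)\le\ell\operatorname{def}(b-\partial\Lambda)$. Now use (2.3). ∎

Minimizing the defect is a linear matroid intersection problem. Give $v$ the capacity $\max\{0,\rho(v)-b(v)\}$, where $\rho(v)$ counts its rows. The defect of a link is a constant minus the size of a largest subset of its base that respects the capacities. It therefore suffices to extend a maximum common independent set to a base.

We may assume that a capacity $t$ is at most the number of ports at $v$. It is then represented over $\mathbf F$ by taking $t$ parallel copies of each such port and allowing one $i$th copy for each $i\le t$.

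**Lemma 2.4.** *Suppose that each vertex has $O(\log N)$ ports, that the links $\Lambda_1,\ldots,\Lambda_t$ have $a$ ports in their union, and that $\operatorname{def}(b-\sum_i\partial\Lambda_i)\le\operatorname{def}(b)-g$. Then a link inside the union that lowers the defect by at least $g/t$ can be found in $O^*(a^{5/2}+N)$ time.*

*Proof.* In the network restricted to the union, every $U$ satisfies

$$b(U)-c(U)\le(1-\tfrac1t)\,b(U)+\tfrac1t\big(b-\textstyle\sum_i\partial\Lambda_i\big)(U)\le\operatorname{def}(b)-g/t.$$

Apply Lemma 2.3(b) and Theorem 2.1. ∎

### 2.3. Distance Labels.

For a positive integer $\lambda$, called a *scale*, put $\phi_\lambda(x)=\lambda(\lceil x/\lambda\rceil+1)$. Then $x+\lambda\le\phi_\lambda(x)\le x+2\lambda$. A labeling $\pi$ is *valid* on an arc $(u,v)$ of scale $\lambda$ if $\pi(u)\le\phi_\lambda(\pi(v))$. The arc is *tight* if equality holds.

**Lemma 2.5.** *Let $\pi$ be valid on a network whose arcs have scale $\lambda$. After a pivot on a tight arc $(u,v)$, the labeling is still valid, and the two exchanged ports lie on no tight arc. Tight arcs with tail label different from $\pi(u)$ are neither created nor changed.*

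*Proof.* An entry changes only if its row is nonzero in the pivot column and its column is nonzero in the pivot row. Its ends $u',v'$ then satisfy $\pi(u')\le\pi(u)\le\phi_\lambda(\pi(v'))$. The pivot row moves to $v$, which makes the first inequality strict. The pivot column moves to $u$, which makes the second strict. ∎

We may thus pivot successively on the arcs of a tight path.

Given arcs of various scales, a set of sinks and a cap $H$, the *distance labels* are the largest valid labeling $\pi\le H$ that vanishes on the sinks. A *search* computes them in increasing order by Dijkstra's method. It provides a tight path to a sink from each vertex with $\pi<H$. Distance labels never decrease when we pivot on tight arcs, delete arcs or drop sinks.

**Lemma 2.6.** *Consider $g$ searches, each possibly followed by pivots along one of the paths it provides, such that the labels never decrease. Let $M$ be one of the networks involved, with at most $N$ ports and scale $\lambda$. Put $h=\lceil H/\lambda\rceil+1$. For any positive integer $q\le\sqrt N/h$, all work on $M$ can be done in $O^*(N^2(hq+g/q))$ time.*

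*Proof.* Each column position has a nondecreasing *level*, which is at most $\lceil\pi/\lambda\rceil$ at its vertex. Order the columns by level and then by index. Each row position has a pointer (level, index), and the row vanishes before its pointer.

When a search reaches the value $\lambda(i+1)$, raise every column whose vertex has label above $\lambda i$ to level at least $i+1$. For each row at an unsettled vertex, advance the pointer until it meets a nonzero entry or leaves level $i$. In the former case, report the arc.

Only reported arcs are pivoted on, so a pivot is the first nonzero entry of its row. It changes only rows whose pointers have not passed the pivot column, and only from that column onwards. The pointers therefore remain correct.

A pivot on $p=M_{rc}$ subtracts $p^{-1}(M_{\cdot c}-e_r)(M_{r\cdot}+e_c^\top)$ from $M$. We store this rank-one term with the level of $c$, and add all stored terms to the matrix after every $q$ searches. A path has at most one pivot per level, so at most $q$ terms per level are pending. When a pointer leaves level $i$, we add the terms of level $i$ to its row and set their left factors to zero there.

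Consider the entry under a pointer at level $i$. Terms of lower level vanish on its row, since they were either cleared or created after the pointer had passed. Terms of higher level vanish on its column. So the entry costs $O(q)$ time, and all pointer movement costs $O(N^2hq)$.

Forming a term costs $O(Nhq)$, for a total of $O(gNh^2q)=O(gN^2/q)$. Each of the $g/q$ matrix updates costs $O^*(N^2)$ by (M). The remaining work is $O(N(h+q))$ per search. ∎

### 2.4. Orderings.

An *ordering* of a network is a sequence of disjoint vertex sets, called *blocks*, with no arc from a block to an earlier block. The remaining vertices form its *separator*.

By (2.2), a pivot inside a block preserves the ordering and leaves the other diagonal blocks unchanged. A union of links inside distinct blocks is a link, because its matrix is block triangular.

## 3. Matrix Completion by Rank-one Matrices.

This section reduces the completion problem to minimizing a defect and gives the overall algorithm.

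### 3.1. Reduction to a Network.

Pad the input so that $B_0$ is $m\times m$, and put

$$M=\begin{bmatrix}B_0&[u_1\cdots u_n]\\ [v_1\cdots v_n]^\top&-I\end{bmatrix}.\tag{3.1}$$

Each of the first $m$ rows has its own vertex of demand $1$. Each of the first $m$ columns has its own vertex of demand $-1$. Row $m+i$ and column $m+i$ share a vertex $i$ of demand $0$. There are $N=2(m+n)$ ports.

**Lemma 3.1.** *Let $\Lambda$ be an optimal link, and let $J$ consist of the vertices $i$ with both ports in $\Lambda$. Then $x=\chi_J$ maximizes the rank.*

*Proof.* Every minor is affine in each $x_i$, so the maximum rank is attained on $\{0,1\}^n$. For any $J$, let $M_J$ keep the first $m$ rows and columns and the ports of $J$. Then

$$\operatorname{rank}M_J=|J|+r_J,\qquad r_J=\operatorname{rank}\Big(B_0+\sum_{i\in J}B_i\Big).$$

A maximal nonsingular submatrix of $M_J$ containing the ports of $J$ is a link that leaves defect $m-r_J$.

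Conversely, let $\Lambda$ leave defect $e$. Let it contain both ports of the vertices in $J$, and exactly one port of $a$ further vertices $i$. Counting ports shows that its order is $m-e+|J|+a$. Deleting those $a$ ports gives $r_J\ge m-e$. ∎

### 3.2. The Algorithm.

From now on $M$ has $N$ ports, at most two per vertex, and $N$ is sufficiently large. Let $\kappa$ be the least power of two with $\kappa\ge N^{6\cdot10^{-6}}$, and put

$$K=\kappa^{25},\quad d=\lceil\sqrt N/\kappa\rceil,\quad f=\lfloor d/K^6\rfloor,\quad k=K^{33},\quad s=\lceil K^{42}\sqrt N\rceil.\tag{3.2}$$

Note that $K=O(N^{0.00015})$.

**Lemma 3.2.** *The gap can be reduced to at most $\kappa\sqrt N$ in $O^*(N^{5/2}\kappa^{-1/5})$ time.*

*Proof.* Theorem 2.2 reduces the gap to $N/\kappa$ in $O^*(\kappa^2N^{12/5})$ time. We then run phases while the source–sink distance $\ell$ is below $\sqrt N/\kappa$. Lemma 2.3(c) gives the claimed gap at the end.

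In a phase, let $V_i$ be the set of vertices at distance $i$ from the sinks, and let $M_i$ be the submatrix from $V_i$ to $V_{i-1}$. A *sweep* deletes from $V_0$ the vertices that are no longer sinks. Then, for $i=1,\ldots,\ell$, it deletes from $V_i$ every vertex with no arc to a surviving vertex of $V_{i-1}$.

If a source survives, we augment along a surviving path and sweep again. By Lemma 2.5, the augmentation replaces each $M_i$ by its Schur complement at one entry. If no source survives, the distance has increased. We then apply the link of the whole phase.

Group the phases by $L\le\ell<2L$ for $L=\kappa,2\kappa,\ldots$, putting $\ell<\kappa$ into the first group. A group has $O(L)$ phases and $O(N/L)$ sweeps. Choose

$$(q,x)=\big(\sqrt N,\ L^2\big)\ \text{ if }L\le N^{1/4},\qquad (q,x)=\big(N/L^2,\ N/L^2\big)\ \text{ otherwise},$$

rounded to integers.

Keep the rank-one updates of each $M_i$ pending, and perform them after every $q$ augmentations. Stacking the factors of all layers makes this a single $N\times q\times N$ product. Forming and performing the updates costs $O^*(N^2q/L+N^3/(Lq))$ per group.

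Divide the columns of $M_i$ into intervals of length $x$. Each row points to the first interval in which it may have a surviving nonzero entry, and its pivot is chosen there. As in Lemma 2.6, the pointers only advance.

A sweep visits the intervals in order and evaluates the rows pointing to each, $x$ rows at a time. One such evaluation is an $x\times q\times x$ product and costs $O^*(qx^{7/5})$. There are $O(N/x+L)=O(N/x)$ evaluations per sweep, plus $O(N^2/x^2)$ per phase for pointer advances. As $x=O(L^2)$, they cost $O^*(LN^2qx^{-3/5})$ per group. This is $O^*(N^{5/2}L^{-1/5})$ in the first case and $O^*(N^{12/5}L^{1/5})$ in the second.

The links of a group have $O(N)$ ports in total. By (2.1) and concavity, applying them costs $O^*(LN^2+N^{12/5}L^{1/5})$. Since $\kappa\le L\le\sqrt N/\kappa$, every term is within the claimed bound. ∎

**Lemma 3.3.** *If the gap is less than $d$, an optimal link can be found in $O^*(N^{5/2}\kappa^{-1/5})$ time.*

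*Proof.* Apply shortest paths one at a time. At gap $g$ the path has at most $N/g$ arcs. By (2.1), the total time is $\sum_{g<d}O^*(N^2(\sqrt N/g)^{4/5})=O^*(N^{12/5}d^{1/5})$. ∎

The remaining range is covered by the next proposition, which is proved in Sections 4–6.

**Proposition 3.4.** *In deterministic $O^*(K^3fN^2/\kappa^2)$ time, one can either find a link that lowers the defect by $\Omega(K^3f/\log N)$ or conclude that the gap is less than $d$.*

**Algorithm 1** Completion by rank-one matrices

1. Form the network (3.1), and reduce its gap by Lemma 3.2.
2. Apply links from Proposition 3.4 until it concludes that the gap is less than $d$.
3. Finish by Lemma 3.3.
4. Let $\Lambda$ be the symmetric difference of all links applied, and return the vector of Lemma 3.1.

Step 2 lowers the defect by at most $\kappa\sqrt N$ in total, so it takes $O^*(N^{5/2}/\kappa)$ time. Since $\kappa^{1/5}\ge N^{1.2\cdot10^{-6}}$, we arrive at the main result.

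**Theorem 3.5.** *Let $\mathbf F$ satisfy (M). Given $B_0$ and the vectors $u_i,v_i$, an optimal solution $x\in\{0,1\}^n$ of the matrix completion by rank-one matrices can be found deterministically in $O((m+n)^{5/2-10^{-6}})$ time.*

Now replace both $B_0$ and $-I$ in (3.1) by zero. A link then selects independent sets $J_1$ of the $u_i$ and $J_2$ of the $v_i$, every such pair occurs, and the defect left is $m-|J_1\cap J_2|$. This gives the following.

**Corollary 3.6.** *Let $\mathbf F$ satisfy (M). Linear matroid intersection for two $r\times n$ matrices over $\mathbf F$, $r\le n$, can be solved deterministically in $O(n^{5/2-10^{-6}})$ time.*

## 4. Spreading Sets.

In this section $G$ is a network on a vertex set $W$ with at most $N$ ports, at most two per vertex.

A set $R\subseteq W$ *spreads* in $G$ if the following holds. For all $P\subseteq R$ and $A\subseteq W$ with $|A|<s$, there is a link $\Gamma$ with $|\Gamma|\le K^{14}k$ such that $\chi_P-\partial\Gamma$ is nonnegative and vanishes on $A$.

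Such a set has large neighborhoods even after some of its members have been used.

**Lemma 4.1.** *Let $R$ spread in $G$, and let $P_0,P_1\subseteq R$ be disjoint with $P_1\ne\emptyset$. Let $\Lambda$ be a link with $\partial\Lambda\le\chi_{P_0}$. In $G*\Lambda$, at least $s$ vertices lie within distance $\rho=(K^{14}k+|\Lambda|)/|P_1|$ from $P_1$.*

*Proof.* Otherwise, let $A$ be the set of these vertices, and take $\Gamma$ for $P_0\cup P_1$ and $A$. Put $\psi(v)=\max\{0,\rho-\operatorname{dist}(P_1,v)\}$, which vanishes outside $A$. By (2.3),

$$\rho|P_1|\le\psi\cdot(\partial\Gamma-\partial\Lambda)\le(|\Gamma|+|\Lambda|)/2\le\rho|P_1|/2,$$

a contradiction. ∎

### 4.1. Routings and Prices.

A *routing* of an integer vector $P$ is a link $\Lambda$ such that $Q=P-\partial\Lambda$ is nonnegative. We call $Q$ its *ends*, and we abbreviate $P+\chi_u$ to $P+u$.

For $S\subseteq W$, let $\operatorname{pen}_S$ be $0$ on $S$ and $K^{48}$ elsewhere. Let $\operatorname{cost}_S(P)$ be the minimum of $|\Lambda|+\operatorname{pen}_S\cdot Q$ over all routings of $P$. For $P\ge0$, define the *price*

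$$p_{P,S}(u)=\operatorname{cost}_S(P+u)-\operatorname{cost}_S(P).$$

**Lemma 4.2.** *Take routings of $P$ and $P'$ with ends $Q$ and $Q'$, and let $P(u)>P'(u)$. Then, for some vertex $v$, there are two routings of the same total size such that either*

(i) *$P(v)<P'(v)$, and they route $P-u+v$ and $P'+u-v$ with ends $Q$ and $Q'$; or*

(ii) *they route $P-u$ and $P'+u$ with ends $Q-v$ and $Q'+v$.*

*Proof.* If $Q(u)>Q'(u)$, then (ii) holds with $v=u$ and the same links.

Otherwise the links satisfy $\partial\Lambda(u)>\partial\Lambda'(u)$, so some port at $u$ lies in the second base and not in the first. A symmetric base exchange of this port, against a port at some vertex $v$, gives boundaries $\partial\Lambda-u+v$ and $\partial\Lambda'+u-v$. It preserves the total size.

If $\partial\Lambda(v)\ge\partial\Lambda'(v)$, repeat from $v$. The symmetric difference shrinks each time, so we end at a vertex $v$ with $\partial\Lambda(v)<\partial\Lambda'(v)$. Then either $P(v)<P'(v)$, which gives (i), or $Q(v)>Q'(v)$, which gives (ii). ∎

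**Lemma 4.3.** *Let $0\le P\le P'$ and $S'\subseteq S$.*

(a) *We have $0\le p_{P,S}\le\operatorname{pen}_S$ and $p_{P,S}\le p_{P',S'}$.*

(b) *If $\Lambda$ is optimal for $(P,S)$ and a link $\Gamma$ has $\partial\Gamma=\partial\Lambda+u-v$, then $p_{P,S}(u)-p_{P,S}(v)\le|\Gamma|-|\Lambda|$.*

(c) *If $p_{P,S'}(u)-p_{P,S}(u)=x>0$, then every optimal routing for $(P+u,S)$ has an end $v\in S$ with $p_{P,S'}(v)\ge x$.*

*Proof.* (a) A routing of $P$ also routes $P+u$, so $p_{P,S}\le\operatorname{pen}_S$. Exchanging an optimal routing of $P+u$ with the empty routing of $P$ gives $p_{P,S}\ge0$.

Next exchange optimal routings for $(P'+u,S')$ and $(P,S)$ at $u$. Only (ii) is possible, and $\operatorname{pen}_S\le\operatorname{pen}_{S'}$. Hence

$$\operatorname{cost}_{S'}(P')+\operatorname{cost}_S(P+u)\le\operatorname{cost}_{S'}(P'+u)+\operatorname{cost}_S(P).$$

(b) The case $u=v$ is the optimality of $\Lambda$. Otherwise $\Gamma$ routes $P+u-v$ with the ends of $\Lambda$. Exchange an optimal routing of $P+v$ with $\Gamma$ at $v$. Both outcomes give routings of $P$ and $P+u$ with the same total cost as before, which proves the inequality.

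(c) Exchange the given routing at $u$ with an optimal routing $\Lambda'$ for $(P,S')$. Outcome (ii) gives an end $v$ of the former and a link $\Gamma$ with $\partial\Gamma=\partial\Lambda'+u-v$. The other new link routes $P$, so its cost is at least $\operatorname{cost}_S(P)$. Therefore $|\Gamma|-|\Lambda'|\le p_{P,S}(u)-\operatorname{pen}_S(v)$.

By (b), $x\le p_{P,S'}(v)-\operatorname{pen}_S(v)$. Prices are at most $K^{48}$, so $v\in S$. ∎

**Lemma 4.4.** *Let $y=O(K^{108}\sqrt N)$. Suppose that $S$ starts as $W$ and loses at most $y$ vertices over time. Then $O(y/k)$ requests for an optimal routing of a set of at most $k$ vertices outside $S$ can be answered in $O(N^{1.95})$ total time.*

*Proof.* We add the vertices one at a time by successive shortest paths. Let $\Lambda$ be optimal for $P$. Comparison with the empty routing gives $|\Lambda|\le kK^{48}=K^{81}$.

In $G*\Lambda$, give weight $-1$ to the ports in $\Lambda$ and weight $1$ to the others. The weight of an arc is the sum over its two ports. By Lemma 4.3(b), the price drops along an arc by at most its weight.

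By Lemma 4.2(ii), some optimal routing $\Gamma$ of $P+u$ has $\partial\Gamma=\partial\Lambda+u-v$ for some $v$. A perfect matching of $\Gamma\triangle\Lambda$ splits into a $u$–$v$ path and cycles of nonnegative weight. Hence $p_{P,S}(u)$ is the minimum, over paths from $u$, of the weight plus the penalty of the last vertex.

Take a minimizing path with the fewest arcs. Every perfect matching of its ports has the same weight, and so uses only arcs whose weight equals the price drop. No such arc skips ahead on the path. The matching is therefore unique, and the path is a link that extends $\Lambda$ optimally.

This path has $O(K^{81})$ arcs, and only its last vertex can lie in $S$. In particular, our links never contain a row of $G$ at $S$. The Bellman–Ford method finds the path in $O(K^{81}y^2)$ time, once we know for each row outside $S$ an arc into $S$, if there is one.

On the columns at $S$, such a row is a known combination of $O(K^{81})$ rows of $G$ outside $S$. By (2.2), this combination vanishes on the columns of $\Lambda$ at $S$. It remains to find a nonzero column at $S$ for each of $O(y)$ such combinations.

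Put $e=N^{0.3}$. Whenever $S$ has lost $e$ further vertices, recompute a column basis $B$ of the submatrix of $G$ from $W\setminus S$ to $S$. This costs $O^*((y/e)Ny^{7/5})$ in total.

Evaluate all combinations on $B$, and consider those that vanish on the columns of $B$ still at $S$. The *signature* of such a combination consists of its values on the other columns of $B$ and its coefficients on the rows that left $S$ after $B$ was computed. It has length $O(e)$.

A combination of this kind with zero signature vanishes on all of $B$ and uses only old rows, so it vanishes at $S$. Its restriction to $S$ is thus a linear function of its signature.

Choose $O(e)$ combinations whose signatures span the rest, evaluate them in full, and compute a column basis $B'$ of the result at $S$. Every combination that is nonzero at $S$ is nonzero on a column of $B\cup B'$ at $S$.

One path thus costs $O^*(K^{81}(y^2+eN)+ye^2+Ne^{7/5})=O(N^{1.43})$. There are $O(y)$ paths, and $y=O(N^{0.517})$. ∎

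### 4.2. Finding a Spreading Set.

The following procedure tests candidates one at a time. Its threshold grows with the length of a test, so that a late rejection exposes many vertices of high price.

**Lemma 4.5.** *Let $G_1,\ldots,G_4$ be networks as above with at least $N/K^2$ common vertices. In $O^*(N^2)$ time one can find either*

(i) *a set of $k$ common vertices that spreads in all four networks; or*

(ii) *a link $\Lambda$ of some $G_a$, with $|\Lambda|\le K^{81}$ and $\|\partial\Lambda\|_1\le2k$, and sets $X,Y$ of at least $s$ vertices each such that $\operatorname{dist}(X,Y)>K^{13}$ in $G_a*\Lambda$.*

*Proof.* Put $\theta=2K^{13}$. Start with $R=\emptyset$ and with all vertices in $S$. Each network uses its own part of $S$.

Choose a common vertex $u\in S$, remove it from $S$, and *test* it in rounds $i=1,\ldots,s$. In round $i$, compute optimal routings of $R$ and $R+u$ in each network. Reject $u$ if one of its four prices exceeds $\theta(1+\log_2i)$. Otherwise remove from $S$ the ends of the four routings of $R+u$. If $u$ passes all rounds, add it to $R$.

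Repeat until $|R|=k$ or the rejected tests have used $8s$ rounds in total. There are $O(ks)$ rounds, and each removes $O(k)$ vertices. So candidates never run out, and Lemma 4.4 applies.

Suppose that $|R|=k$. Fix one network, with vertex set $W$, and a set $A$ with $|A|<s$. Consider the test that added $u$ to the set $R'$ of earlier members. The ends removed in its $s$ rounds form disjoint sets. Hence in some round, with current set $S$, no end lies in $S\cap A$.

Replacing $S$ by $S\setminus A$ then leaves the cost of $R'+u$ unchanged and does not lower that of $R'$. By Lemma 4.3(a), every $P\subseteq R'$ satisfies

$$p_{P,W\setminus A}(u)\le p_{R',S\setminus A}(u)\le p_{R',S}(u)\le K^{14}.$$

Summing in the order of acceptance gives $\operatorname{cost}_{W\setminus A}(P)\le K^{14}k<K^{48}$ for all $P\subseteq R$. An optimal routing therefore has no end in $A$, and $R$ spreads.

Suppose instead that the rejected tests have used $8s$ rounds. Let a network reject $u$ in round $i$. The price of $u$ has risen by more than $\theta$ since each round $i'\le i/2$. By Lemma 4.3(c), each of these rounds removed a vertex whose price now exceeds $\theta$. Together with $u$, this test has removed at least $i/2$ such vertices.

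Prices never fall, so at the end some network has $s$ vertices of price above $\theta$. Let $\Lambda$ be its optimal routing of $R$, and let $Y$ be its part of $S$. After pivoting on $\Lambda$, prices drop by at most $2$ along an arc, and they vanish on $Y$. A breadth-first search now finds $X$. ∎

## 5. Hubs.

A hub lets us treat most vertices of a large block as mutually adjacent.

**Proposition 5.1.** *Let $G$ be a network on a set $C$ of more than $N/K$ vertices, with at most $N$ ports and at most two per vertex. There is a deterministic data structure that maintains a shrinking set of good vertices, containing all but $O(|C|/K)$ vertices of $C$. It accepts up to $f$ requests $(u,v)$ with $u$ and $v$ good, takes $O^*(fN^2/K^2)$ total time, and ends in one of two ways.*

(i) *At any time it may return a* split. *This is a link $\Delta$ with $\|\partial\Delta\|_1\le3f$, together with an ordering of $G*\Delta$ that has two blocks of size at least $|C|/(6K)$ and a separator of size at most $|C|/K^{12}$.*

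(ii) *Otherwise, after the last request, it returns three links of $G$ with*

$$\Big\|\partial\Delta^1+\partial\Delta^2+\partial\Delta^3-\sum_{\text{requests}}(\chi_u-\chi_v)\Big\|_1=O(f/K^2).$$

*Every returned link has $O(K^{48}f)$ ports.*

*Proof.* Keep three copies of $G$. Copy $a$ has a link $\Delta^a$, initially empty, and an active set $W^a$, initially $C$. Let $G^a$ be the restriction of $G*\Delta^a$ to $W^a$. All pivots take place inside $G^a$.

*Cuts.* Suppose that nonempty sets $X,Y$ have $\operatorname{dist}(X,Y)>K^{13}$ in $G^a$. The forward ball around $X$ and the backward ball around $Y$ of radius $K^{13}/2$ are disjoint. Take the smaller one.

Since $(1+K^{-12})^{K^{13}/2}>N$, it has a smaller radius at which the next layer is at most $K^{-12}$ times the size of the ball. We call the ball of that radius a *piece*. To *cut* is to remove the piece and that layer from $W^a$. The piece contains $X$ or $Y$ and has at most $|C|/2$ vertices.

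List the backward pieces in order of removal, then $W^a$, and then the forward pieces in reverse order. This is an ordering of $G*\Delta^a$ whose separator consists of the removed layers.

We stop as soon as the sizes of all pieces sum to more than $|C|/K$. In some copy, the pieces of one direction then contain between $|C|/(6K)$ and $|C|/2+|C|/K$ vertices. Merge them into one block, and merge the other blocks into a second. With $\Delta=\Delta^a$, this is the split.

*Batches.* Requests are processed in batches, each consisting of four steps.

1. Apply Lemma 4.5 to $(G^1)^\top$, $G^2$, $(G^2)^\top$ and $G^3$. In case (ii), pivot on the link in that copy, cut, and begin a new batch. In case (i), call the $k$ vertices *roots*.

2. Maintain the distances to the roots not yet used in $G^1$, and from the roots not yet used in $G^3$, with cap $K^{15}$. A vertex at the cap is *far*. Repeat the following while fewer than $k/8$ requests have been served in this batch and each copy has fewer than $s$ far vertices.

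   Mark the far vertices permanently. The good vertices are the unmarked ones that are active in all three copies. For the next request $(u,v)$, pivot along a shortest path from $u$ to an unused root in $G^1$, and along one from an unused root to $v$ in $G^3$. Each of these roots is then used in its copy. If there are no more requests, leave the loop.

3. In each of $G^1$ and $G^3$, the link of this batch has at most $K^{15}k/4$ ports, and at least $7k/8$ roots are unused. By Lemma 4.1, at least $s$ vertices have distance at most $K^{15}/3$. If the copy has far vertices, cut between them and these near vertices.

4. Let $P$ be the roots used only in $G^1$, and $Q$ those used only in $G^3$. We join them in $G^2$. Let $\Lambda$ be the link built so far in this step, and put $t=|P|=|Q|$ and $\rho=(K^{14}k+|\Lambda|)/t$.

   While $t\ge k/K^2$ and $\operatorname{dist}(P,Q)\le3\rho$, pivot along a shortest path and remove its ends from $P$ and $Q$. If the loop ends with $t\ge k/K^2$, then Lemma 4.1 gives balls around $P$ and $Q$ with at least $s$ vertices each. Their distance exceeds $\rho\ge K^{14}$, and we cut between them.

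*Good vertices.* In one batch, a copy marks fewer than $s$ vertices, and they stay far. So the piece in step 3 is at least as large as the set that this copy has marked. Hence at most $3|C|/K+2s=O(|C|/K)$ vertices are not good.

*Boundaries.* A cut in step 1 or step 4 yields a piece of size at least $s$. So does step 3 if step 2 ended because of far vertices. The number of these events is $O(N/s)=O(f/(K^2k))$, and there are $O(f/k)$ batches.

Each such event contributes $O(k)$ to the error in (ii). Every other batch contributes $O(k/K^2)$. This proves the error bound, and also $\|\partial\Delta^a\|_1\le3f$.

*Size and time.* An augmentation in step 4 multiplies $K^{14}k+|\Lambda|$ by at most $1+6/t\le(1+1/t)^6$. The product over $k/K^2\le t\le k$ is $O(K^{12})$, so $3\rho<K^{29}$. Thus each batch adds $O(K^{81})=O(K^{48}k)$ ports.

By Lemma 2.6 with scale $1$ and $q=K^2$, the searches of a batch cost $O^*(N^2(K^{31}+k/K^2))=O^*(N^2k/K^2)$. Step 1, the matrix updates and the cuts cost $O^*(N^2)$. ∎

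## 6. Closing Gaps near $\sqrt N$.

This section proves Proposition 3.4.

### 6.1. Copies and Periods.

Put $H=\lceil10N/d\rceil$. Take copies $j=0,\ldots,T-1$ of $M$, where $T=O(\log N)$ is least with $2^{T-1}\ge H$. Copy $j$ has scale $2^j$ and a link $\Lambda_j$, initially empty. It is *short* if $2^j<K^7$ and *long* otherwise.

Each $M*\Lambda_j$ has an ordering with separator $Z_j$. Initially it consists of one block containing all vertices, and long copies keep this ordering. A block of a short copy is *large* if it has more than $N/K$ vertices.

Let $\Sigma$ be the direct sum of the diagonal blocks of all copies, regarded as a network on the vertices of $M$. Pivoting on a link of $\Sigma$ updates the links $\Lambda_j$ and preserves the orderings.

**Algorithm 2** One period

1. Save the current state, and let $b'=b-\sum_j\partial\Lambda_j$. Start a hub on each large block.
2. Repeat $f$ times:
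   - Compute the distance labels with cap $H$ to the sinks of $b'$. Use the arcs of $\Sigma$, except that in each large block the arcs between good vertices are replaced by *shortcuts* of the same scale between all ordered pairs of good vertices.
   - If no source has label below $H$, report that the gap is less than $d$, and stop.
   - Take a tight path from such a source to a sink. Pivot on its arcs of $\Sigma$, and pass its shortcuts to their hubs as requests. Decrease $b'$ by one at the source and increase it by one at the sink.
3. Collect the links of the hubs and restore the saved state. Let $z$ be the total amount subtracted from $b'$. Apply Lemma 2.4 to $\Sigma$ and $z$, using the link built in step 2 and, for $a=1,2,3$, the union of the hubs' links $\Delta^a$. Pivot on the result.

If a hub returns a split at any point, we abandon the period and restore the saved state. We then pivot on the link of the split and refine that block accordingly. We run periods until $K^3$ of them have been completed.

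The labels are valid on every arc of $\Sigma$, since each omitted arc has a parallel shortcut. By Lemma 2.5, they never decrease within a period. A tight path uses at most one shortcut of each hub: two shortcuts $(u,v)$ and then $(u',v')$ would give $\pi(u)\le\phi_{2^j}(\pi(v'))=\pi(u')<\pi(u)$.

Every block has at least $N/(6K^2)$ vertices. So each copy has at most $6K^2$ blocks, at most $6TK^2$ periods are abandoned, and

$$|Z_j|\le6N/K^{10}.\tag{6.1}$$

A period has at most $TK$ hubs. In step 3, the four boundaries therefore sum to $z$ up to an error of $O(Tf/K)=o(f)$. Since $\operatorname{def}(z)=f$, Lemma 2.4 gives a link $\Delta$ with $\operatorname{def}(z-\partial\Delta)\le7f/8$.

Subtracting $z$ from the saved demand lowers its defect by $f$. Hence a completed period lowers $\operatorname{def}(b-\sum_j\partial\Lambda_j)$ by at least $f/8$, and $\|\partial\Delta\|_1\le4f$. An abandoned period raises this defect by $O(f)$.

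The scales along a path sum to at most $H$. The hub links of a period have $O(TK^{49}f)$ ports, each of scale below $K^7$, and $TK^{56}=o(H)$. Thus at all times, including within a period,

$$\Big\|\sum_j\partial\Lambda_j\Big\|_1+\|b-b'\|_1=O(K^3f)=o(d),\qquad\sum_j2^j|\Lambda_j|=O(K^3fH)=O(N/K^3).\tag{6.2}$$

After $K^3$ completed periods, the defect has fallen by $K^3f/8-O(TK^2f)=\Omega(K^3f)$. Lemma 2.4, applied to $\Lambda_0,\ldots,\Lambda_{T-1}$, gives the link required by Proposition 3.4.

### 6.2. Existence of Short Paths.

We now justify the report in step 2.

**Lemma 6.1.** *If the gap of $(M,b)$ is at least $d$, then every search finds a source with label below $H$.*

*Proof.* Suppose not, and let $\pi$ be the labels and $\Lambda_j$ the current links. Then $\pi\cdot b'=H\operatorname{def}(b')$.

By Lemma 2.3(a), some link $\Gamma_0$ with $\|\partial\Gamma_0\|_1\le2d$ lowers the defect of $b$ by $d$. We have $\pi\cdot(b-\partial\Gamma_0)\le H(\operatorname{def}(b)-d)$. With (6.2), this gives

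$$\pi\cdot\partial\Gamma_0\ge(1-o(1))Hd\ge9N.\tag{6.3}$$

For $j=0,\ldots,T-1$, we shall partition $\Gamma_j\triangle\Lambda_j$ into two links $\Delta_j$ and $\Delta'_j$ of $M*\Lambda_j$, where $\Delta_j$ is a union of links inside blocks. We then define links of $M$ by $\Lambda'_j=\Lambda_j\triangle\Delta_j$ and $\Gamma_{j+1}=\Lambda_j\triangle\Delta'_j$. They satisfy

$$\partial\Gamma_{j+1}=\partial\Gamma_j+\partial\Lambda_j-\partial\Lambda'_j.\tag{6.4}$$

Labels drop by at most $2^{j+1}$ along an arc inside a block of copy $j$. So (2.3) gives

$$\pi\cdot(\partial\Gamma_j-\partial\Gamma_{j+1})=\pi\cdot\partial\Delta_j\le2^j(|\Gamma_j|+|\Lambda_j|).\tag{6.5}$$

For a long copy take $\Delta'_j=\emptyset$, so that $\Gamma_{j+1}=\Lambda_j$.

For a short copy put $w=|\Lambda_j|+2|Z_j|$, and let $U$ be the union of a final segment of its blocks. Every arc of $M*\Lambda_j$ leaving $U$ ends in $Z_j$. Hence every link of $M$ has boundary at most $w$ on $U$. By (6.4),

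$$\partial\Gamma_j=\partial\Gamma_0+\sum_i\partial\Lambda_i-\sum_{i\ge j}\partial\Lambda_i-\sum_{i<j}\partial\Lambda'_i .$$

Together with (6.2), this shows that $(\partial\Gamma_j-\partial\Lambda_j)(U)\ge-O(d+Tw)$.

Let $X$ be the nonsingular submatrix of $M*\Lambda_j$ on $\Gamma_j\triangle\Lambda_j$, of order $p$. A perfect matching of its nonzero entries has at most $2|Z_j|$ arcs leaving $U$, and therefore $O(d+Tw)$ arcs entering $U$. Every arc that is not inside a block touches $Z_j$ or enters a final segment. So each such matching has at most $e=O(TK^2(d+w))$ arcs that are not inside blocks.

Write $X=D+E$, where $D$ keeps the entries inside blocks. Then $\det(D+tE)=\sum_{i\le e}a_it^i$, and this polynomial is nonzero at $t=1$. Consequently

$$\det(D+tX)=\sum_{i\le e}a_it^i(1+t)^{p-i}$$

has a nonzero coefficient in some degree $i\le e$. That coefficient is a signed sum of products of an $i\times i$ minor of $X$ and the complementary minor of $D$. A nonzero product gives $\Delta'_j$ and $\Delta_j$, with

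$$|\Gamma_{j+1}|=O\big(TK^2(d+|\Lambda_j|+|Z_j|)\big).$$

Now sum (6.5) over $j$. We have $|\Gamma_0|\le N$ and $\pi\cdot\partial\Gamma_T\le2^{T-1}|\Lambda_{T-1}|$. By (6.1) and (6.2),

$$\pi\cdot\partial\Gamma_0\le N+O\big(TK^2(K^7d+N/K^3)\big)=N+o(N).$$

This contradicts (6.3). ∎

### 6.3. Running Time.

We show that a period takes $O^*(fN^2/\kappa^2)$ time. Note that $H=O(\kappa\sqrt N)$ and $f=\Theta(\sqrt N/(\kappa K^6))$.

*Long copies.* Lemma 2.6 with $q=\kappa^2$ gives $O^*(N^2(\kappa^3\sqrt N/K^7+f/\kappa^2))=O^*(fN^2/\kappa^2)$.

*Short copies.* Recompute the block-diagonal matrix of each copy after every $\kappa^{15}$ searches. In between, the pending link has $O(\kappa^{16}\sqrt N)$ ports. By (2.1), recomputation costs $O^*(N^2\kappa^{64/5-15})=O^*(N^2\kappa^{-11/5})$ per search.

A search needs only the entries in blocks that are not large, and the rows and columns of the $O(N/K)$ vertices of large blocks that are not good. These entries lie in $O(K)$ submatrices of order $O(N/K)$. We form the factors in (2.2) in $O(N^{1.71})$ time, and evaluate these submatrices in

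$$O^*\big((N^2/K)(\kappa^{16}\sqrt K)^{4/5}\big)=O^*(N^2\kappa^{-11/5})$$

time. The shortcuts of a hub take $O(N)$ time, since only those into its first settled good vertex need to be relaxed.

*Hubs.* By Proposition 5.1, all hubs together take $O^*(fN^2/K)$ time.

*End of the period.* The links in step 3 have $O(fH)=O(N/K^6)$ ports, so Lemma 2.4 takes $O^*(N^{5/2}/K^{15})$ time. Updating all matrices takes $O^*(N^{12/5})$ time.

There are $O(K^3)$ periods. By (6.2), the final use of Lemma 2.4 takes $O^*((N/K^3)^{5/2})$ time. The total is $O^*(K^3fN^2/\kappa^2)$. This proves Proposition 3.4, and with it Theorem 3.5 and Corollary 3.6. ∎
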